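# The Minimax Error Exponent of Multiple Statistical Tests on Two-Category Candidate Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph structure learning must decide which candidate edges join nodes of the same category. Wang et al. decide an edge by testing its ends against their $m$ common candidates. We determine how far their guarantee can be improved in their model of two categories and independent binary tests with known rates $p>q$. Suppose that every candidate edge has $m$ common candidates and that the odds ratio of $p$ and $q$ is bounded. Then the minimax error for one edge is $\exp(-(1+o(1))mI_\alpha)$ as $mI_\alpha\to\infty$. Here $I_\alpha$ is an explicit divergence, and $\alpha\ge0$ is the guaranteed purity of that edge's common candidates. The upper bound holds on every such graph, whatever its size, and a clique gives the lower bound. For weak symmetric tests, we also find the threshold for beating a random guess and the order of $m$ needed by $r$ rounds of tests. If all candidate edges, noisy ones included, have the same fixed purity above $1/2$, the optimal exponent becomes quadratic in $m$.

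## 1 Introduction

A graph over images is usually built in two steps. Each node $u$ receives a set $\mathcal V_u$ of candidates, such as its $k$ nearest neighbours ($k$NN). Each candidate edge is then kept or removed. Wang et al. [1] model a comparison of two nodes as a test that is positive with probability $p$ within a category and $q$ across categories. Their similarity **Sim-M**, the prototype of $\mathcal B$-Attention, counts the common candidates that test positive with both ends of an edge.

They assume $m$ common candidates per edge, of which a fraction $\alpha>1/2$ share the category of the first end. With $\beta=2\alpha-1$, their Theorem 1 gives error at most $\delta$ per edge when
$$
m>\frac{3\big((p+q)^2+\beta(p^2-q^2)\big)^2}{pq\big((p-q)^2+\beta(p^2-q^2)\big)^2}\,\log\frac1\delta . \tag{1}
$$

However, Sim-M reads only $2m$ tests for each decision, although a test is run on every candidate edge. It is not clear how much the other tests can help. The optimal exponents known for block models [2, 3] use tests on all pairs of nodes, whereas here the common candidates need not be tested against each other. Guarantees for general measurement graphs [4, 5] concern recovery of all $N$ labels and carry a factor $\log N$, which (1) does not.

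This paper uses the fact that the assumption of [1] can be applied recursively. Every edge read by Sim-M is a candidate edge, so it has $m$ common candidates of its own. This is enough to match the error exponent of a clique. The table compares the coefficient of $\log(1/\delta)$ in (1) with the optimal coefficient as $\delta\to0$.

| Tests | Condition (1) | Optimal (Theorem 1) |
|---|---|---|
| $p,q=(1\pm\varepsilon)/2$, $\varepsilon\to0$ | $\sim 12\,\varepsilon^{-2}(\beta+\varepsilon)^{-2}$ | $\sim 2\,\varepsilon^{-2}$ |
| $p=2q\to0$ | $\Theta(p^{-2})$ | $\Theta(p^{-1})$ |

There are three contributions, all for two categories and independent tests.

1. For a bounded odds ratio, and with purity assumed only at the edge being decided, $m=(1+o(1))\log(1/\delta)/I_\alpha$ is necessary and sufficient on the worst candidate graph as $\delta\to0$. The condition $\alpha>1/2$ is not needed.
2. For $p,q=(1\pm\varepsilon)/2$ with small $\varepsilon$ and arbitrary labels, the threshold for beating a random guess is $m\varepsilon^2=1$. With $r$ rounds of multiple tests, error $1/4$ requires $m$ of order $\varepsilon^{-2-2/(2^r-1)}$, and this order suffices.
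3. If every candidate edge has purity exactly $\alpha>1/2$, then the right order of $m$ is $\sqrt{\log(1/\delta)/I_\alpha}$, for fixed $\alpha$ and a bounded odds ratio. We construct graphs with noisy edges that satisfy this strict condition, and show that tie-free $k$NN graphs with noisy edges never do.

## 2 Methodology

Each node $u$ of a finite set has a category $\sigma_u\in\{\pm1\}$ and a candidate set $\mathcal V_u\not\ni u$. We call $(u,v)$ a **candidate pair** if $v\in\mathcal V_u$, and write $\mathcal V_{u,v}=\mathcal V_u\cap\mathcal V_v$. The candidate pairs form the **candidate graph**.

Each unordered pair that is a candidate pair in at least one order carries one test $A_{uv}\in\{0,1\}$. Given the graph and the labels, the tests are independent. Their mean is $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise, where $0<q<p<1$.

Fix a target candidate pair $(i,j)$. A **rule** knows the graph and the parameters, reads the tests, and guesses $\tau=\sigma_i\sigma_j$. It may be randomized. We use two conditions.

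- **Overlap.** Every candidate pair has $|\mathcal V_{u,v}|\ge m$, with equality at the target.
- **Purity.** If $\sigma_i=\sigma_j$, then at least $\alpha m$ nodes of $\mathcal V_{i,j}$ have this category.

The proof in [1] also uses $\alpha$ only when $\sigma_i=\sigma_j$. We allow any $\alpha\in[0,1]$, so $\alpha=0$ means arbitrary labels. The minimax error under these conditions is
$$
\mathcal R(m,\alpha)=\sup_{\text{graph, target}}\ \inf_{\text{rule}}\ \max_{\sigma}\ \mathbb P(\text{the rule errs}).
$$

### 2.1 Preliminary

**Tail bounds.** We use the inequalities of Hoeffding and Bernstein [6] and of Finner [7].

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent, let $S=\sum_h(X_h-\mathbb EX_h)$, and let $t>0$.*

1. *If $X_h$ lies in an interval of length $l_h$, then $\mathbb P(S\ge t)\le\exp(-2t^2/\sum_h l_h^2)$.*
2. *If $|X_h-\mathbb EX_h|\le B$ and $\operatorname{Var}S\le v$, then $\mathbb P(S\ge t)\le\exp(-t^2/(2v+2Bt/3))$.*
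3. *If each $X_h$ is an argument of at most $d$ of the nonnegative functions $f_a$, where $d\ge1$, then $\mathbb E\prod_a f_a\le\prod_a(\mathbb Ef_a^d)^{1/d}$.*

**Information percolation.** The next lemma is Theorem 3.6 of [8] for binary symmetric tests; see also [9].

**Lemma 2.** *Let the labels be independent and uniform, and run tests with $p,q=(1\pm\varepsilon)/2$ on the edges of a finite graph. Let $\rho$ be the probability that $i$ and $j$ are connected when each edge is kept independently with probability $\varepsilon^2$. Then $\mathbb E[\mathbb E(\tau\mid A)^2]\le\rho$.*

By Cauchy–Schwarz, every rule that reads only these tests has error at least $(1-\sqrt\rho)/2$ on some labelling.

**Divergences.** Define
$$
\Lambda(t)=\log\big(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big),\qquad
J(\xi)=\max_{0\le t\le1}\big\{-\xi\Lambda(1-t)-(1-\xi)\Lambda(t)\big\}.
$$
The function $J$ is convex on $[0,1]$ and satisfies $J(\xi)=J(1-\xi)$. Our exponent is
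$$
I_\alpha=\min_{\alpha\le\xi\le1}J(\xi)=J(\max\{\alpha,1/2\}).
$$
It increases from the Bhattacharyya distance $I_{1/2}=-\Lambda(1/2)$ to the Chernoff information $I_1$. For $p,q=(1\pm\varepsilon)/2$, it equals $-\frac12\log(1-\varepsilon^2)$ for all $\alpha$.

Also put
$$
Y_{uv}=\frac{2A_{uv}-p-q}{p-q},\qquad \nu=1+\frac{4\max\{p(1-p),q(1-q)\}}{(p-q)^2},\qquad \Delta=\log\frac{p(1-q)}{q(1-p)} .
$$
With $d=p-q$, we have $p(1-p)+q(1-q)\ge d(1-d)$, so $\nu\ge1/d$. Hence
$$
\mathbb EY_{uv}=\sigma_u\sigma_v,\qquad \mathbb EY_{uv}^2\le\nu,\qquad |Y_{uv}-\mathbb EY_{uv}|\le2\nu. \tag{2}
$$
When $\Delta\le\Delta_0$ is assumed, the positive constants $c,C$ and those in $\asymp$ depend only on $\Delta_0$.

**Lemma 3.** *If $\Delta\le\Delta_0$, then $\Lambda''\asymp1/\nu$ and $|\Lambda|\le C/\nu$ on $[-1,2]$. Moreover, $I_\alpha\asymp1/\nu$ and $J$ is $(C/\nu)$-Lipschitz.*

*Proof.* Define $r_t$ by $\operatorname{logit}r_t=\operatorname{logit}q+t\Delta$, and let $h=q(1-q)$. On $[-1,2]$ we have $r_t(1-r_t)\asymp h$, so $\Lambda''(t)=r_t(1-r_t)\Delta^2\asymp h\Delta^2$. Also $p-q=\int_0^1\Delta\, r_t(1-r_t)\,dt\asymp h\Delta$. Since $h\Delta^2$ is bounded, $\nu\asymp1/(h\Delta^2)$. Now $\Lambda(0)=\Lambda(1)=0$ gives $|\Lambda|\le C/\nu$ and $-\Lambda(1/2)\ge c/\nu$. These imply the claims on $I_\alpha$ and $J$. ∎

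### 2.2 Multiple tests on paths

Start from a candidate pair $(u,v)$, viewed as a path with one edge. A **subdivision** takes two consecutive nodes and inserts between them a uniformly random common candidate that is not yet on the path. We may also exclude two fixed nodes from all insertions. Both new edges are candidate pairs, so the operation can be repeated.

Perform $\ell$ subdivisions, at positions scheduled in advance. The result is a random self-avoiding path $\omega=(w_0,\dots,w_{\ell+1})$ from $u$ to $v$, with a test on every edge. Each insertion has at least $D=m-\ell-1$ choices, and we always take $D>0$. Therefore
$$
\mathbb P(h\text{ given interior positions hold }h\text{ given nodes})\le D^{-h}. \tag{3}
$$
Let $\omega'$ be an independent copy. Write $s(\omega,\omega')$ for the number of shared interior nodes and $e(\omega,\omega')$ for the number of shared edges.

**Proposition 1.** *If $g\ge1$ and $x=g\nu/D<1$, then*
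$$
\mathbb E\,g^{s(\omega,\omega')}\nu^{e(\omega,\omega')}\le M:=\frac1{(1-x)^2}\exp\Big(\frac{2\ell^2x}{\nu(1-x)}\Big)+\nu x^\ell .
$$
*If also $x\le1/3$ and $\ell\le2\log\nu+4$, then $M\le1+C_0x+\nu x^\ell$ for an absolute constant $C_0$.*

*Proof.* Fix $\omega'$. The event $\omega=\omega'$ contributes at most $D^{-\ell}g^\ell\nu^{\ell+1}=\nu x^\ell$. Otherwise the shared nodes and edges form disjoint segments: one at $u$, one at $v$, and some interior ones.

- An end segment with $h\ge0$ edges has $h$ interior nodes and is determined by $h$. Give it the factor $x^h$.
- An interior segment with $h\ge1$ nodes has $h-1$ edges. Its positions on the two paths and its direction can be chosen in at most $2\ell^2$ ways. Give it the factor $x^h/\nu$.

By (3), the probability of a pattern of segments, multiplied by its weight $g^s\nu^e$, is at most the product of its factors. Each end sums to at most $1/(1-x)$. The sets of interior segments sum to at most $\exp(2\ell^2\nu^{-1}\sum_{h\ge1}x^h)$. This proves the first claim.

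Under the extra conditions $\ell^2\le16\nu$, so the first term of $M$ is at most $(1-x)^{-2}e^{48x}\le1+C_0x$. ∎

Let $Y_\omega$ be the product of the variables $Y$ along $\omega$. The labels telescope along a path. So by (2), for fixed $\omega,\omega'$ and any labelling,
$$
\mathbb EY_\omega=\sigma_u\sigma_v,\qquad 0\le\mathbb E[Y_\omega Y_{\omega'}]\le\nu^{e(\omega,\omega')}. \tag{4}
$$
The path average $Z=\mathbb E_\omega Y_\omega$ thus has mean $\sigma_u\sigma_v$ and second moment at most $M$, taken with $g=1$. For $\ell=1$, it is Sim-M with centred tests.

### 2.3 Multiple tests on arbitrary candidate graphs

The main theorem gives the optimal replacement for condition (1).

**Theorem 1.** *Suppose $\Delta\le\Delta_0$, $\alpha\in[0,1]$ and $m\ge1$. With $\lambda=mI_\alpha$,*
$$
c\,\exp\big(-\lambda-C\lambda^{1/2}\big)\ \le\ \mathcal R(m,\alpha)\ \le\ \exp\big(-\lambda+C\lambda^{3/4}\big).
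$$
*The lower bound holds on the clique with $m+2$ nodes.*

*Proof.* Take this clique and put $\bar\alpha=\max\{\alpha,1/2\}$. Give the label $+1$ to $i$ and to exactly $\lceil\bar\alpha m\rceil$ nodes of $\mathcal V_{i,j}$. Both values of $\sigma_j$ satisfy the purity condition. Let $P$ and $P'$ be the laws of the tests for $\sigma_j=+1$ and $\sigma_j=-1$. With $n_+=\lceil\bar\alpha m\rceil+1$,
$$
\Psi(t):=\log\sum P^{1-t}P'^{\,t}=n_+\Lambda(1-t)+(m+1-n_+)\Lambda(t).
$$
This function has a minimizer $t_*\in(0,1)$, and Lemma 3 gives $\Psi(t_*)\ge-\lambda-C$.

Under the law proportional to $P^{1-t_*}P'^{\,t_*}$, the variable $S=\log(P'/P)$ has mean $0$ and variance $\Psi''(t_*)\le C\lambda$. Also $\min\{P,P'\}\ge P^{1-t_*}P'^{\,t_*}e^{-|S|}$. By Jensen's inequality, the two error probabilities of any rule sum to at least
$$
\sum\min\{P,P'\}\ge\exp\big(\Psi(t_*)-\sqrt{\Psi''(t_*)}\big).
$$
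This proves the lower bound. The upper bound is proved in Appendix B. ∎

The difficulty in the upper bound is that every preliminary estimate must fail with probability at most about $e^{-\lambda}$. We therefore compute a short *list* of labellings of $\mathcal V_{i,j}$, one of which is nearly correct. Its main input is a set of path averages divided into about $(\kappa\lambda)^2$ independent groups, where $\kappa$ is the desired accuracy. The $2m$ tests of Sim-M are saved for choosing from the list.

### 2.4 Multiple tests with a weak signal

Let $\mathcal F_0$ consist of the pair $\{i,j\}$. Obtain $\mathcal F_{t+1}$ from $\mathcal F_t$ by adding $\{u,w\}$ and $\{v,w\}$ for all $\{u,v\}\in\mathcal F_t$ and $w\in\mathcal V_{u,v}$. An **$r$-round rule** is any rule that reads only the tests in $\mathcal F_r$. Sim-M has one round. Feeding its scores back into Sim-M adds one round each time.

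**Theorem 2.** *Let $p,q=(1\pm\varepsilon)/2$, assume the overlap condition, and allow arbitrary labels.*

*(a) Suppose $m\to\infty$ and $m\varepsilon^2\to\zeta\in(0,\infty)$. If $\zeta\le1$, then $\mathcal R(m,0)\to1/2$. If $\zeta>1$, then*
$$\limsup\mathcal R(m,0)\le\tfrac12-\tfrac38(1-1/\zeta)^2 .$$

*(b) Let $\varepsilon\le1/4$, $r\ge1$ and $m_r=\varepsilon^{-2-2/(2^r-1)}$. For an absolute constant $C_1$, if $m\ge C_1m_r$, then every graph has an $r$-round rule with error at most $1/4$. If $m\le m_r/32$, then on some graph every $r$-round rule has worst-case error above $1/4$.*

*Proof.* Here $\nu=\varepsilon^{-2}$.

(a) For $\zeta\le1$, apply Lemma 2 to the clique. The largest percolation component has $o(m)$ nodes with high probability [10]. By symmetry, $\rho\to0$.

For $\zeta>1$, take $g=1$ and $\ell=\lceil\log^2m\rceil$. Then $x\to1/\zeta$ and $M\to(1-1/\zeta)^{-2}$. Let $U$ be $Z/M$ clipped to $[-1,1]$, and output $+1$ with probability $(1+U)/2$. Clipping a real number $y$ leaves at least $y-y^2/4$. Hence $\mathbb E[\tau U]\ge3/(4M)$, and the error is at most $1/2-3/(8M)$.

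(b) Let $r_0$ be the least integer with $2^{r_0}-1\ge\log\nu$, and put $r'=\min\{r,r_0\}$. In each of $r'$ stages, subdivide every edge of the current path once. The final path lies in $\mathcal F_r$ and has $\ell=2^{r'}-1$ interior nodes. Moreover,
$$\ell\le2\log\nu+1,\qquad \nu^{1+1/\ell}\le e\,m_r .$$
For large $C_1$ we get $D\ge m/2$ and $x\le(2e/C_1)\nu^{-1/\ell}$. Proposition 1 gives $\operatorname{Var}Z\le2e(C_0+1)/C_1\le1/4$. By Chebyshev's inequality, the sign of $Z$ has error at most $1/4$. The lower bound is proved in Section 3.1. ∎

One, two and three rounds thus need $m$ of order $\varepsilon^{-4}$, $\varepsilon^{-8/3}$ and $\varepsilon^{-16/7}$. Reaching order $\varepsilon^{-2}$ takes $\log_2\log(1/\varepsilon)+O(1)$ rounds.

### 2.5 Multiple tests under strict purity

The assumption of [1] also has a stronger reading. Call a labelled graph **strictly pure** if, for every candidate pair $(u,v)$, the set $\mathcal V_{u,v}$ has exactly $m$ nodes, and exactly $\alpha m$ of them have category $\sigma_u$. Let $\mathcal R^*(m,\alpha)$ be the minimax error over strictly pure instances.

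**Theorem 3.** *If $1/2<\alpha\le1$ and $\alpha m$ is an integer, then*
$$
\tfrac14\exp\big(-16128\,m^2I_{1/2}\big)\ \le\ \mathcal R^*(m,\alpha)\ \le\ \exp\Big(-\frac{\beta^4m^2}{7\nu}\Big).
$$

*Proof.* Output the sign of
$$
S=\sum_{a\in\mathcal V_{i,j}}\ \sum_{b\in\mathcal V_{j,a}}Y_{ab}.
$$
Both $(j,a)$ and $(a,b)$ are candidate pairs. Strict purity gives $\sum_{b\in\mathcal V_{j,a}}\sigma_b=\beta m\sigma_j$ and $\sum_{a\in\mathcal V_{i,j}}\sigma_a=\beta m\sigma_i$. Hence $\mathbb ES=\beta^2m^2\tau$.

Each test occurs at most twice in $S$. Bernstein's inequality with $v=2m^2\nu$, $B=4\nu$ and $t=\beta^2m^2$ gives the upper bound. The lower bound is proved in Section 3.2. ∎

By Lemma 3, both exponents have order $m^2I_\alpha$ when $\alpha$ is fixed and $\Delta\le\Delta_0$. On $k$NN graphs, however, strict purity leaves nothing to decide. This is why Theorem 1 uses the weaker condition.

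**Proposition 2.** *Suppose $\mathcal V_u=\{v\ne u:\operatorname{sim}(u,v)\ge t_u\}$ for a symmetric similarity, as in a $k$NN graph without ties. If the graph is strictly pure with $\alpha>1/2$, then every candidate pair lies within one category.*

*Proof.* Suppose $v\in\mathcal V_u$ and $\sigma_u\ne\sigma_v$. The two categories cannot both form a majority of $\mathcal V_{u,v}$, so $u\notin\mathcal V_v$. Hence $t_v>\operatorname{sim}(u,v)\ge t_u$. Some $w\in\mathcal V_{u,v}$ has category $\sigma_u$, so $(v,w)$ is again a candidate pair across categories. Repeating the argument gives infinitely many distinct thresholds, which is impossible in a finite graph. ∎

## 3 Examples

This section constructs the graphs for the two remaining lower bounds. It then shows that the examples for Theorems 1 and 2 can be made into $k$NN graphs.

### 3.1 A tree of triangles

Let $G_0$ be the edge $\{i,j\}$. To obtain $G_{t+1}$, take each edge created at step $t$ and add $m$ new nodes joined to both its ends. After step $r$, complete each newest edge to a clique using $m$ further nodes. Let $\mathcal V_u$ be the neighbourhood of $u$. The overlap condition holds, and $\mathcal F_r$ is the edge set of $G_r$.

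The graph $G_{t+1}$ consists of one edge in parallel with $m$ branches, each made of two copies of $G_t$ in series. The generating function of self-avoiding $i$–$j$ paths by length therefore satisfies $f_0(z)=z$ and $f_{t+1}=z+mf_t^2$.

Put $\ell=2^r-1$. Every such path in $G_r$ has at most $\ell+1$ edges. By the Catalan recursion, at most $(4m)^h$ of them have $h+1$ edges. If $m\le m_r/32$, then $4m\varepsilon^2\le\varepsilon^{-2/\ell}/8$. A union bound gives
$$
\rho\le\sum_{h=0}^{\ell}\varepsilon^2(4m\varepsilon^2)^h\le\varepsilon^2+\sum_{h\ge1}8^{-h}\le\frac1{16}+\frac17<\frac14 .
$$
Lemma 2 completes the proof of Theorem 2(b).

### 3.2 A strictly pure graph with two labellings

**Base graph.** Let $\Gamma$ have vertex set $\mathbb Z_7\times\{\pm1\}^2$, with an arc $(y,s)\to(y',s')$ whenever $y'-y\in\{1,2,4\}$. It has 336 arcs and no opposite arcs. Each vertex lies on 24 arcs.

For an arc $f$ from $(y,s)$ to $(y+d,s')$, put $w^\pm(f)=(y+2d,\pm s)$. The set $\{1,2,4\}$ is closed under doubling. Hence both $w^\pm(f)$ are out-neighbours of both ends of $f$.

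**Candidate graph.** The nodes are the pairs $(f,h)$, where $f$ is an arc and $1\le h\le m$. Put $\pi(f,h)=w^+(f)$ for $h\le\alpha m$, and $\pi(f,h)=w^-(f)$ otherwise. Define
$$
\mathcal V_u=\{(f,h):\pi(u)\text{ is an end of }f\}.
$$
If $v\in\mathcal V_u$, then $f'=(\pi(u),\pi(v))$ is an arc, and in particular $v\ne u$. No other arc has these two ends, so
$$
\mathcal V_{u,v}=\{f'\}\times\{1,\dots,m\}.
$$
Under $\pi$, exactly $\alpha m$ of these nodes have the same sign vector as $u$, and the others have the opposite one. Thus each of the two sign coordinates of $\pi$ is a strictly pure labelling.

**Target.** Let $f$ be the arc $(0,(+,+))\to(1,(+,-))$ and let $j=(f,1)$, so that $\pi(j)=(2,(+,+))$. The map $\pi$ is onto, so we can choose $i$ with $\pi(i)=(1,(+,-))$. Then $j\in\mathcal V_i$, and the two labellings give opposite values of $\tau$.

There are $336m\cdot24m=8064m^2$ tests. The laws $P,P'$ under the two labellings therefore satisfy $\sum\sqrt{PP'}\ge\exp(-8064m^2I_{1/2})$. By Cauchy–Schwarz, the larger error of any rule is at least
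$$\tfrac12\sum\min\{P,P'\}\ge\tfrac14\Big(\sum\sqrt{PP'}\Big)^2 .$$
This completes the proof of Theorem 3.

### 3.3 Realization by nearest neighbours

Take the clique or the tree of triangles, and let $k$ exceed its maximum degree by at least $m+1$. Give each node $u$ a private clique of $k+1$ new nodes of category $\sigma_u$. The candidates of a new node are the other members of its clique. Fill $\mathcal V_u$ up to size $k$ from the private clique of $u$. The overlap condition is preserved.

Form the symmetric matrix with $1$ on the diagonal, $2\eta$ within private cliques, $\eta$ on the other candidate pairs, and $0$ elsewhere. For small $\eta>0$ it is a Gram matrix of unit vectors, and the candidate sets are their $k$NN sets.

Every added test has mean $p$ under all the labellings considered, so it carries no information. The lower bounds of Theorems 1 and 2 therefore hold on these $k$NN graphs. For large $k$, every node has an arbitrarily small fraction of candidates from the other category.

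## 4 Related Work

**Common-neighbour tests.** The model and condition (1) are from [1]. Tsourakakis et al. [11] analyse a vote over common neighbours for symmetric tests, with sample size of order $\varepsilon^{-4}$ up to a logarithm. They also use longer paths in random query graphs. Lerman and Shi [12] iterate messages between edges and cycles for group synchronization. Theorem 2(b) gives a lower bound for all rules with a given number of rounds.

**Block models and synchronization.** For block models with all pairs observed, Zhang and Zhou [2] found the minimax exponent. Gao et al. [3] attain it by refining a rough estimate. The lower bound of Theorem 1 is the same kind of two-point bound, proved by classical tilting [13]. The threshold in Theorem 2(a) is known for the clique [14]. The new part of both statements is the matching upper bound on every graph that satisfies the overlap condition. Abbe et al. [4] and Chen, Suh and Goldsmith [5] study exact recovery on general graphs. Foster, Reichman and Sridharan [15] bound the Hamming error using additional observations of the node labels.

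**Proof techniques.** Averaging over paths that rarely intersect comes from Benjamini, Pemantle and Peres [16], and was applied to synchronization on grids in [17]. Proposition 1 adapts the second moment count for self-avoiding walks in block models [18, 19] to paths obtained by subdivision. Appendix B borrows ideas from colour coding [20], exhaustive sampling [21], and tail bounds for read-$k$ families [22]. The graph $G_r$ is a hierarchical lattice of the kind studied in [23].

## 5 Conclusion

For two categories and independent tests with a bounded odds ratio, no graph with $m$ common candidates per edge has a worse leading error exponent than a clique. This gives the optimal replacement for condition (1) when purity is assumed at the edge being decided. For weak symmetric tests and arbitrary labels, the optimal order of $m$ requires a growing number of rounds. Strict purity makes the exponent quadratic in $m$, but excludes all noisy edges from a tie-free $k$NN graph.

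## A Limitations

- The results concern the two-category model with independent tests on candidate pairs. They make no claim about trained $\mathcal B$-Attention networks or about tests that share feature noise.
- The rules use $p$ and $q$, and no polynomial running time is claimed for Theorems 1 and 2.
- The second-order terms in Theorem 1 do not match. Theorem 3 does not determine the leading constant or its dependence on $\alpha$.

## B Detailed Proof of the Upper Bound in Theorem 1

Put $\mu=m/\nu$, so that $\mu\asymp\lambda$ by Lemma 3. Let $\kappa=K\lambda^{-1/4}$, where $K=K(\Delta_0)$ is a large constant chosen in Lemma 4. We may assume that $\lambda$ exceeds any constant depending on $K$ and $\Delta_0$, since otherwise the bound is trivial for large $C$. In particular, $\kappa$ is small.

Write $W=\mathcal V_{i,j}$ and $z_a=\sigma_i\sigma_a$ for $a\in W$. Each $(i,a)$ is a candidate pair, so we can fix $N(a)\subseteq\mathcal V_{i,a}\setminus\{j\}$ of size $n=m-1$. The set
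$$\mathcal E=\{(a,b):a\in W,\ b\in N(a)\}$$
consists of $mn$ candidate pairs, none containing $i$ or $j$.

### B.1 Estimating most of the nearby pairs

**Lemma 4.** *There are estimates $T_{ab}\in\{\pm1\}$ of $\sigma_a\sigma_b$, for $(a,b)\in\mathcal E$, that use no test at $i$ or $j$ and have the following property. For every labelling, with probability at least $1-e^{-\lambda}$, at most $\kappa mn$ of them are wrong.*

*Proof.* Take
$$\ell=2\lceil\log\nu\rceil+2,\qquad g=\Big\lfloor\frac{\kappa\mu}{12(C_0+1)}\Big\rfloor .$$
For large $\lambda$ we have $D\ge m/2$ and $1\le c\kappa\lambda\le g\le n$. Hence $x\le\kappa/(6(C_0+1))\le1/3$ and $\nu x^\ell\le x$. Proposition 1 gives $M-1\le\kappa/6$.

*The estimates.* Colour the nodes with $g$ colours. For $(a,b)\in\mathcal E$, let $\omega$ be a path from $a$ to $b$ as in Section 2.2, with $i$ and $j$ excluded. Put $\chi(\omega)=g^\ell$ if the nodes at even positions have the colour of $a$ and those at odd positions have the colour of $b$. Otherwise put $\chi(\omega)=0$. Since $\ell$ is even, the two ends always satisfy this condition.

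Let $T_{ab}$ be the sign of $Z_{ab}=\mathbb E_\omega[\chi(\omega)Y_\omega]$. For a fixed colouring, (4) gives
$$
\mathbb P(T_{ab}\ne\sigma_a\sigma_b)\le\mathbb E(Z_{ab}-\sigma_a\sigma_b)^2\le\varphi_{ab},
$$
where
$$
\varphi_{ab}=\mathbb E_{\omega,\omega'}\big[\chi(\omega)\chi(\omega')\nu^{e(\omega,\omega')}\big]-2\,\mathbb E_\omega\chi(\omega)+1 .
$$
This number is nonnegative and does not depend on the labels.

*The colouring.* Colour the nodes independently and uniformly. For fixed paths, $\chi(\omega)$ has mean $1$, and $\chi(\omega)\chi(\omega')$ has mean at most $g^{s(\omega,\omega')}$. So $\varphi_{ab}$ has mean at most $M-1\le\kappa/6$.

The *type* of a pair is the multiset of its two colours. Let $Q$ be the sum, over all types, of the squared fraction of $\mathcal E$ having that type. Thus $Q$ is the probability that two independent uniform elements of $\mathcal E$ have the same type. There are three cases.

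- If they are disjoint, their types agree with probability at most $2/g^2$ over the colouring.
- They share exactly one node with probability at most $4/n$, and their types then agree with probability $1/g$.
- They share both nodes with probability at most $2/n^2$.

The mean of $Q$ is therefore at most $2/g^2+4/(ng)+2/n^2\le8/g^2$. By Markov's inequality, some colouring satisfies both
$$\frac1{mn}\sum_{\mathcal E}\varphi_{ab}\le\frac\kappa2,\qquad Q\le\frac{24}{g^2}.$$
Fix such a colouring. The choice depends on neither the labels nor the tests.

*Concentration.* The estimate $T_{ab}$ uses only tests on pairs of the same type as $(a,b)$. The numbers of errors within different types are therefore independent. By Hoeffding's inequality, the total error fraction exceeds $\kappa$ with probability at most
$$
\exp(-\kappa^2g^2/48)\le\exp(-c\kappa^4\lambda^2)=\exp(-cK^4\lambda).
$$
Choose $K$ so that $cK^4\ge1$. ∎

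### B.2 Building a short list

**Lemma 5.** *Without reading the $2m$ tests between $\{i,j\}$ and $W$, a randomized rule can compute a list $\mathcal L\subseteq\{\pm1\}^W$ of size at most $e^{C\sqrt\lambda}$ with the following property. For every labelling, with probability at least $1-e^{-\lambda+C\sqrt\lambda}$, some member of $\mathcal L$ differs from $z$ in at most $15\kappa m$ coordinates.*

*Proof.* Put $\theta=\kappa\min\{1,\mu/(80\lambda)\}$. Then $\theta\asymp\kappa$, and $\theta m\ge1$ for large $\lambda$.

Call a node *heavy* if it lies in $W$ or in more than $\theta m$ of the sets $N(a)$, and *light* otherwise. There are at most $m+n/\theta\le2m/\theta$ heavy nodes. Call $a\in W$ *crowded* if at least $n/2$ nodes of $N(a)$ are heavy. Condition on estimates $T$ from Lemma 4 with at most $\kappa mn$ errors.

*Nodes that are not crowded.* Estimate $z_a$ by the sign of
$$
S_a=\sum_{b\in N(a),\ b\text{ light}}T_{ab}Y_{ib}.
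$$
These tests exist because $N(a)\subseteq\mathcal V_i$. They are independent of $T$. They are permitted because light nodes lie outside $W$.

Set aside the nodes $a$ with more than $n/8$ wrong estimates $T_{ab}$; there are at most $8\kappa m$. Every remaining uncrowded node has $\mathbb E[z_aS_a]\ge n/2-2n/8=n/4$. Let $F_a$ indicate the event $z_aS_a\le0$. Bernstein's inequality with $v=n\nu$ and $B=2\nu$ gives
$$\mathbb EF_a\le e^{-3n/(112\nu)}\le e^{-\mu/80}.$$
Each $Y_{ib}$ enters at most $\theta m$ of the sums. By Finner's inequality,
$$
\mathbb E\exp\Big(\frac{\mu}{80\theta m}\sum_aF_a\Big)\le\prod_a\big(\mathbb Ee^{\mu F_a/80}\big)^{1/(\theta m)}\le2^{1/\theta}.
$$
Hence $\sum_aF_a>\kappa m$ has probability at most $2^{1/\theta}e^{-\kappa\mu/(80\theta)}\le2^{1/\theta}e^{-\lambda}$. Outside this event, at most $9\kappa m$ uncrowded nodes are estimated wrongly.

*Crowded nodes.* Draw $h=\lceil(8/\theta)\log(1/\kappa)\rceil$ independent uniform heavy nodes $b_1,\dots,b_h$. For every guess $\psi\in\{\pm1\}^h$, add one vector to $\mathcal L$. Its uncrowded coordinates are the estimates above. At a crowded node $a$ it equals $T_{ab_t}\psi_t$, where $b_t$ is the first sampled node in $N(a)$. If there is no such node, it equals $+1$.

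Consider the correct guess $\psi_t=\sigma_i\sigma_{b_t}$. For a crowded $a$, each draw hits $N(a)$ with probability at least $\theta/8$, so all draws miss with probability at most $\kappa$. Given a hit, the first one is uniform on at least $n/2$ nodes. The expected number of wrong crowded coordinates is thus at most
$$\kappa m+\frac{\kappa mn}{n/2}=3\kappa m .$$
With probability at least $1/2$, there are at most $6\kappa m$.

Repeat the sampling $\lceil2\lambda\rceil$ times and keep all the vectors. All repetitions fail with probability at most $e^{-\lambda}$. The list has size at most $\lceil2\lambda\rceil2^h$, and the total failure probability is at most $(2+2^{1/\theta})e^{-\lambda}$. Both claims follow because $h=O(\lambda^{1/4}\log\lambda)$. ∎

### B.3 Deciding the edge

A *hypothesis* is a pair $(y,\tau')$ with $y\in\mathcal L$ and $\tau'\in\{\pm1\}$. When $\tau'=+1$, we require at least $(\alpha-15\kappa)m$ coordinates of $y$ to equal $+1$. For each $a\in W$, the hypothesis predicts the sign $y_a$ on $\{i,a\}$ and the sign $\tau'y_a$ on $\{j,a\}$. The rule maximizes the likelihood of these $2m$ tests over all hypotheses and outputs the winning $\tau'$.

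These tests are independent of $\mathcal L$. Condition on a list containing a vector $y^*$ within distance $15\kappa m$ of $z$. By the purity condition, $(y^*,\tau)$ is a hypothesis; call it the *reference*. An error requires some rival $(y,-\tau)$ to be at least as likely as the reference.

Fix a rival. For each $a$, the products of the two predicted signs are $\tau$ and $-\tau$. The two hypotheses therefore disagree on exactly one test at each $a$, and on exactly $m$ tests in all.

One of the two hypotheses has second coordinate $+1$. It predicts $+1$ on a fraction $\xi\ge\alpha-15\kappa$ of these $m$ tests. So the reference predicts $+1$ on a fraction $\xi'\in\{\xi,1-\xi\}$ of them.

Let $S$ be the log-likelihood ratio of the rival to the reference, and let $t\in[0,1]$. Each of the $m$ tests contributes one term to $\log\mathbb Ee^{tS}$:

| Prediction of the reference | If it is right | If it is wrong |
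|---|---|---|
| $+1$ | $\Lambda(1-t)$ | $\Lambda(-t)$ |
| $-1$ | $\Lambda(t)$ | $\Lambda(1+t)$ |

The reference is wrong on at most $15\kappa m$ of these tests. By Lemma 3,
$$
\log\mathbb Ee^{tS}\le m\big(\xi'\Lambda(1-t)+(1-\xi')\Lambda(t)\big)+C\kappa m/\nu .
$$
Minimize over $t$, and use $J(\xi')=J(\xi)\ge I_\alpha-C\kappa/\nu$. Markov's inequality gives $\mathbb P(S\ge0)\le e^{-\lambda+C\kappa\lambda}$.

A union bound over the rivals, together with Lemma 5, bounds the total error by
$$
e^{-\lambda+C\sqrt\lambda}+e^{C\sqrt\lambda}\,e^{-\lambda+C\kappa\lambda}.
$$
Since $\kappa\lambda=K\lambda^{3/4}$, this is at most $\exp(-\lambda+C\lambda^{3/4})$ after enlarging $C$. ∎
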